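# How Long Must States Persist for a Simple-Transition Model to Track Noisy Bits?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple-transition model labels a sequence by minimizing a sum of per-frame costs plus one fixed charge for every change of state. We determine how long states must persist for such a model to recover the sequence of distinct states. The setting has $n$ binary state variables, independent bit-flip noise at a rate bounded away from $0$ and $1/2$, at most $T\ge n$ frames, and costs that see only the current frame. When the noise rate is known, the best model needs $\Theta(\sqrt n\log n+\log T)$ frames per state, although $\Theta(\log T)$ frames suffice for an unrestricted decoder. The lower bound holds for every cost function. We also give the exact order when the rate is only known to lie in an interval. The log-likelihood needs $\Omega(n)$ frames, as do non-negatively weighted constraints of bounded size that hold on noise-free frames. For a known rate and $T$ polynomial in $n$, pairwise Horn constraints that are deliberately unsound attain the optimum.

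## 1 Introduction

We study the *simple-transition model (STM)* of Fern [2005], which charges the same amount for every state change. The uniform charge reduces sequential inference to *single-state minimization (SSM)*. Fern showed that charging for each changed variable instead makes inference NP-complete, even when SSM is easy. His case for the simpler model is that, when states last for many observations, those observations can identify them without help from the transition structure.

We ask how many observations that takes. The question concerns the whole model class, because STM costs are learned discriminatively and need not be likelihoods. We answer it for a basic process with a large state space (Section 2): $n$ binary facts, each read independently by a noisy detector whose error rate is bounded away from $0$ and $1/2$. Costs may depend arbitrarily on the current frame, but not on other frames. For sequences of length at most $T$, with $n\le T\le n^{O(1)}$, the answers are as follows. The noise rate is known in all rows but the last.

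| Method | Frames needed per state |
|---|---|
| Best decoder of any kind | $\Theta(\log n)$ |
| Counting-transition model, if variables change one at a time | $\Theta(\log n)$ |
| Best STM | $\Theta(\sqrt n\log n)$ |
| Best STM built from pairwise Horn constraints | $\Theta(\sqrt n\log n)$ |
| STM with log-likelihood costs | $\Theta(n)$ |
| Best STM built from bounded-size constraints that hold on noise-free frames | $\Theta(n)$ |
| Best STM, if the rate ranges over an interval of constant width | $\Theta(n)$ |

Thus the uniform charge increases the required persistence exponentially, and no choice of features or weights avoids this. Within the class, however, the likelihood is far from the best cost.

Section 3 states the general result and constructs an optimal STM. Section 4 proves the lower bound, whose main step fits one wrong state to $\Theta(\log n)$ frames at once, whatever the cost function. Section 5 treats weighted constraints, and Section 6 treats decoders outside the class.

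## 2 Problem Setup

Fix $\alpha\in(0,1/4]$. All implicit constants depend only on $\alpha$. Throughout, $n$ is sufficiently large and $T\ge n$. Logarithms are natural, and $a_\pm=\max(\pm a,0)$.

**The Process.** States and observations lie in $\{0,1\}^n$. A state sequence (s-sequence) $S=(s_1,s_2,\dots)$ generates observations $o_t=s_t\oplus x_t$, where the noise bits $x_{t,i}$ are independent Bernoulli($\varepsilon$) variables. The designer knows only that
$$\varepsilon\in J=[\varepsilon_0,\varepsilon_1]\subseteq[\alpha,\tfrac12-\alpha].$$
We put $\eta=\varepsilon_1-\varepsilon_0$, so $\eta=0$ means that the rate is known. We write $|x|$ for Hamming weight, $d_H$ for Hamming distance, and $\mathbf e_i$ for the $i$'th unit vector.

A *window* is an interval of frames, and a *run* is a maximal window on which $S$ is constant. $S$ is *$L$-persistent* if all its runs have length at least $L$. It is *one-bit* if each transition changes one variable. $\mathrm{COMPRESS}(S)$ lists the states of the runs in order.

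**The Model.** An STM $\langle c,K\rangle$ consists of a real *atemporal cost* $c(s,o)$ and a real number $K$. It assigns a labeling $\hat S$ the cost
$$\sum_t c(\hat s_t,o_t)+K\sum_{t>1}\mathbf 1[\hat s_t\ne\hat s_{t-1}].$$
Both parameters may depend on $n$, $T$, $J$ and $L$, and $c$ need not be efficiently computable. Fern also permits costs that look at neighboring frames. Our lower bounds for STMs do not cover those.

Following Fern, we ask only for the compressed sequence. A model *tracks at persistence $L$* if the following holds for every $\varepsilon\in J$ and every $L$-persistent $S$ of length at most $T$: with probability at least $2/3$, every minimum-cost $\hat S$ satisfies $\mathrm{COMPRESS}(\hat S)=\mathrm{COMPRESS}(S)$. We call this event *success*. Requiring it of every minimizer prevents a second decoder from being hidden in the tie-breaking rule. All our lower bounds use only one-bit sequences.

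**Example 1.** *A video shows $n$ blocks, and a detector reports for each block whether it is supported, with error rate $1/10$. Take $c=d_H$, which is the negative log-likelihood up to scaling and shifting. Relabeling one frame to match its detections saves about $n/10$ and adds two transitions, so $K$ must be at least about $n/20$. A real change in one block earns only $0.8$ per frame. It must therefore last for order $n$ frames to be reported.*

**Concentration.** Suppose the variables $\xi_t$ are independent, have means at least $2\mu>0$, and are sub-Gaussian about their means with variance proxy $v$. The Chernoff bound with parameter $2\mu/v$ gives
$$\Pr\Big[\sum_{t\in W}\xi_t<\mu|W|-g\Big]\le e^{-2\mu g/v}.\tag{1}$$
When $\mu$ and $v$ are constants, some $g=O(\log T)$ therefore works simultaneously for all windows $W$ and $T^{O(1)}$ such sequences, except with probability $1/T$. We use (1) in this form.

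## 3 Persistence for Simple-Transition Models

Let
$$m=\eta n+\sqrt n,\qquad \Lambda=m\log\frac{en}{m}+\log T .$$
Up to constants, $m$ is the width of the range in which the number of errors in a frame may be expected to fall.

**Theorem 1.** *In the setting of Section 2:*

*(a) Some STM tracks at persistence $O(\Lambda)$, with success probability $1-O(1/T)$.*

*(b) Every STM that tracks at persistence $L$, even just on one-bit sequences, has $L=\Omega(\Lambda)$.*

For $\eta\le n^{-1/2}$ this is $\Theta(\sqrt n\log n+\log T)$, and for constant $\eta>0$ it is $\Theta(n+\log T)$. We prove (a) here and (b) in Section 4.

**A Sufficient Condition.** Say that the observations have *margin $(\mu,G)$*, where $\mu,G>0$, if for every window $W$ inside a run of $S$ with state $u$, and every $s\ne u$,
$$\sum_{t\in W}\big[c(s,o_t)-c(u,o_t)\big]\ge\mu|W|-G.\tag{2}$$

**Lemma 1.** *Suppose the observations have margin $(\mu,G)$, $K=3G$, and $S$ is $L$-persistent with $L>7G/\mu$. Then every minimum-cost $\hat S$ has the correct compressed sequence, and each of its transitions is within $G/\mu$ frames of the corresponding true one.*

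**Proof:** Cut any stretch of frames into *pieces* at the transitions of $S$ and of $\hat S$. On a piece $P$ where they disagree, overwriting $\hat S$ by $S$ raises the atemporal cost by at most $G-\mu|P|$.

Suppose $\hat S$ disagrees with $S$ throughout some run of $S$, and has $j$ transitions inside that run. Overwriting the run changes the total cost by at most
$$(j+1)G-\mu L-jK+2K\le 7G-\mu L<0.$$
This is impossible, so we can choose a frame of agreement in each run.

Between consecutive chosen frames, $S$ has one transition and $\hat S$ has some number $j\ge1$. There are at most $j+2$ pieces, and the sequences agree on the first and last. Overwriting this stretch changes the cost by at most $jG-(j-1)K$, which is negative for $j\ge2$. Hence $j=1$. If the two transitions are $h$ frames apart, optimality gives $G-\mu h\ge0$.

Finally, if $\hat S$ has $j\ge1$ transitions before the first chosen frame, overwriting that prefix changes the cost by at most $jG-jK<0$. The suffix is symmetric. □

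**Clipped Costs.** The cost in Example 1 rewards a state for matching a frame better than the true state normally does. We remove that reward. Let $b=\sqrt{2/\alpha}$ and choose
$$0\le w_0\le\varepsilon_0n-b\sqrt n,\qquad \varepsilon_1n+b\sqrt n\le w_1\le n.$$
Define $F(w)=\min(\max(w,w_0),w_1)$ and $M=w_1-w_0$.

**Lemma 2.** *For $c(s,o)=F(d_H(s,o))$, with probability $1-O(1/T)$ the observations have margin $(\alpha/2,G)$, where $G=O(M\log(en/M)+\log T)$.*

**Proof:** Let $s$ differ from the true state on a set $I$ of $d\ge1$ variables. The summand in (2) is
$$r_t=F(|x_t|+\delta_t)-F(|x_t|),\qquad \delta_t=\sum_{i\in I}(1-2x_{t,i}).$$
It depends only on $I$ and the noise. We have $\mathbb E\delta_t\ge2\alpha d$, and Hoeffding's inequality gives $\Pr[\delta_t\le0]\le e^{-2\alpha^2d}$.

Call frame $t$ *central* if $|x_t|$ is within $b\sqrt n/2$ of $\varepsilon n$. By Chebyshev's inequality this fails with probability at most $1/b^2=\alpha/2$. Fix an integer $d_0\ge1$ with $(2/\alpha^2)e^{-\alpha^2d_0}\le1/4$. For large $n$, $F$ is the identity within distance $d_0$ of the weight $|x_t|$ of a central frame.

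First suppose $d\le d_0$. Then $r_t=\delta_t$ on central frames, and $|r_t-\delta_t|\le d$ always. So $\mathbb Er_t\ge2\alpha d-\alpha d/2\ge\alpha$ and $|r_t|\le d_0$. There are at most $n^{d_0}$ such sets $I$, and (1) gives the claim for all of them.

Now suppose $d>d_0$, and put $\bar d=\min(d,M)$. Since $F$ is nondecreasing and $|r_t|\le\bar d$,
$$r_t\ge\mathbf 1[t\text{ central}]-2\bar d\cdot\mathbf 1[\delta_t\le0].$$
By (1), every window $W$ contains at least $\frac38|W|-O(\log T)$ central frames. Let $N$ count the frames of $W$ with $\delta_t\le0$. Then $\mathbb Ee^{\alpha^2dN}\le\exp(|W|e^{-\alpha^2d})$. By Markov's inequality, except with probability $(en/d)^{-d}T^{-4}$,
$$\alpha^2dN\le|W|e^{-\alpha^2d}+d\log(en/d)+4\log T .$$
As $\binom nd\le(en/d)^d$, this holds for all $d>d_0$, all $I$ and all $W$, except with probability $1/T$. It implies
$$2\bar dN\le\tfrac14|W|+\tfrac{2}{\alpha^2}\big(\bar d\log(en/d)+4\log T\big).$$
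The function $y\log(en/y)$ increases on $(0,n]$, so $\bar d\log(en/d)\le M\log(en/M)$. Thus $\sum_Wr_t\ge|W|/8-G$, and $1/8\ge\alpha/2$. □

The narrowest permitted clipping has $m\le M\le2bm$, so Lemmas 1 and 2 prove Theorem 1(a). The widest, $w_0=0$ and $w_1=n$, shows that $c=d_H$ tracks at persistence $O(n+\log T)$.

## 4 A Lower Bound for All Atemporal Costs

Suppose $\langle c,K\rangle$ tracks one-bit sequences at persistence $L$. Since $\Lambda=O(T)$, we may assume $L\le\alpha T/3500$. We write $\mathbb E_u$ for expectation over a frame generated by state $u$.

**Normalization.** Let the true sequence consist of $T$ copies of $u$. Success means that this sequence is the unique minimizer. If $K\le0$, success forces $u$ to be the unique minimizer of $c(\cdot,o_1)$, since otherwise we could change the first label at no extra cost. But no rule identifies a uniformly random $u$ from one frame with probability above $(1-\varepsilon)^n<2/3$. So $K>0$.

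Rescale so that $K=1$, and subtract a function of $o$ so that $\min_sc(s,o)=0$. Then replace $c$ by $\min(c,3)$. Under either cost, a label costing more than $2$ can profitably be replaced by a label costing $0$. Both models therefore have all their minimizers among sequences on which they agree, and the minimizers are unchanged. From now on, $0\le c\le3$.

**Avoiding False Transitions.** For $\ell$ frames generated by $u$, define the *gain*
$$Y=\max_s\sum_{t=1}^{\ell}\big[c(u,o_t)-c(s,o_t)\big]\le3\ell .$$

**Lemma 3.** *For every $u$, every $\varepsilon\in J$ and every $\ell\le T$, $\Pr[Y\ge2]\le\ell/T$.*

**Proof:** Split $T$ frames from $u$ into $\lfloor T/\ell\rfloor\ge T/(2\ell)$ disjoint windows of length $\ell$. A gain of at least $2$ in any of them prevents success. With $p=\Pr[Y\ge2]$, independence gives $(1-p)^{T/(2\ell)}\ge2/3$. So $p\le2\log(3/2)\,\ell/T\le\ell/T$. □

**Detecting True Transitions.** Tracking is a statement about probabilities. The next lemma converts it into one about expected costs, with no assumption on the shape of $c$.

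**Lemma 4.** *Let $\varepsilon\in J$, $v=u\oplus\mathbf e_i$ and $D(o)=c(v,o)-c(u,o)$. Put $A=\mathbb E_uD$ and $B=-\mathbb E_vD$. Then $A+B\ge\alpha/(100L)$.*

**Proof:** Generate $T$ frames from $u$ and write $D_t=D(o_t)$. Define $Z_0=0$ and $Z_t=(Z_{t-1}-D_t)_+$. This is the largest atemporal saving from using $v$ on a possibly empty window ending at $t$. Success implies $Z_t<2$ for all $t$.

Let $\tau$ be the first time that $Z_t\ge2$, or $T$ if there is none. Then $\mathbb E\tau\ge2T/3$ and $Z_\tau\le5$. Checking the two signs of $D_t$ gives
$$Z_t\ge Z_{t-1}-D_t,\qquad Z_t^2\ge Z_{t-1}^2-2Z_{t-1}D_t+(D_t)_-^2 .$$
Sum over $t\le\tau$ and take expectations. The event $t\le\tau$ is determined by the first $t-1$ frames and implies $0\le Z_{t-1}<2$. Hence
$$5\ge-A\,\mathbb E\tau,\qquad 25\ge(\mathbb E_uD_-^2-4A_+)\,\mathbb E\tau .$$
So $A\ge-8/T$ and $\mathbb E_uD_-^2\le4A_++38/T$. Exchanging $u$ and $v$ gives $B\ge-8/T$ and $\mathbb E_vD_+^2\le4B_++38/T$.

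Put $\Gamma=A_++B_++19/T$. The likelihood ratio between $u$ and $v$ is at most $1/\alpha$ in either direction. Therefore
$$|A|,|B|\le\Gamma,\qquad \mathbb E_uD^2,\ \mathbb E_vD^2\le4\Gamma/\alpha .$$

Now generate $L$ frames from $u$ followed by $L$ frames from $v$. On success, some labeling that switches once from $u$ to $v$ is strictly cheaper than the constant labeling $v$. So some partial sum $D_1+\dots+D_t$ exceeds $1$.

Suppose $L\Gamma\le\alpha/50$. Then every partial sum has mean at most $2L\Gamma<1/2$, and the total variance is at most $8L\Gamma/\alpha$. Kolmogorov's maximal inequality bounds the success probability by $32L\Gamma/\alpha\le0.64<2/3$, a contradiction. Thus $\Gamma>\alpha/(50L)$, and $A+B\ge\Gamma-35/T\ge\alpha/(100L)$. □

**Averaging.** Let $f(w)$ be the average of $c(u,u\oplus x)$ over all $u$ and all $x$ of weight $w$. For $V\sim\mathrm{Bin}(n,\varepsilon)$ put $\phi(\varepsilon)=\mathbb Ef(V)$. We will use the following consequence of the definition:

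(∗) If $s$ is uniform and independent of $x$, and the law of $x$ is invariant under permutations of the coordinates, then $\mathbb Ec(s,s\oplus x)=\mathbb Ef(|x|)$.

Choose $u$ and $i$ uniformly in Lemma 4, and let $V'\sim\mathrm{Bin}(n-1,\varepsilon)$. By (∗), both $A$ and $B$ have average
$$\mathbb E\big[f(|x\oplus\mathbf e_i|)-f(|x|)\big]=(1-2\varepsilon)\,\mathbb E\big[f(V'+1)-f(V')\big]=\frac{1-2\varepsilon}{n}\,\phi'(\varepsilon).$$
Consequently
$$\phi'(\varepsilon)\ge\frac{\alpha n}{200L}\qquad\text{for every }\varepsilon\in J.\tag{3}$$

So on average the model must prefer states that are slightly closer to the observation. We exploit this by constructing a wrong state that is slightly closer to many observations at once. The construction is simplest when $J$ is wide.

**Lemma 5.** *If $\eta\ge n^{-1/2}$, then $L=\Omega(\eta n\log(1/\eta))$.*

**Proof:** Let $\ell$ be the largest integer with $\varepsilon_1^{\ell}\ge\eta$. Then $\ell\ge1$, $\ell=\Theta(\log(1/\eta))$ and $\ell=O(\log n)$. Generate $\ell$ frames at rate $\varepsilon_1$ from a uniform state $u$.

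Define a random vector $z$ independently in each coordinate. If $x_{t,i}=1$ in all $\ell$ frames, set $z_i=1$ with probability $\eta/\varepsilon_1^\ell$. In all other cases set $z_i=0$. For each $t$, the bits of $x_t\oplus z$ are then independent Bernoulli($\varepsilon_0$) variables. The state $s=u\oplus z$ is uniform and independent of $(x_1,\dots,x_\ell,z)$, and $o_t=s\oplus(x_t\oplus z)$. By (∗) and Lemma 3,
$$\ell\big(\phi(\varepsilon_1)-\phi(\varepsilon_0)\big)\le\mathbb EY\le2+3\ell^2/T\le3 .$$
By (3), the left side is at least $\ell\eta\alpha n/(200L)$. □

When the rate is known, (3) holds at only one point, and $f$ may oscillate. We then steer each frame to an individually chosen distance.

**Lemma 6.** *For every $J$, $L=\Omega(\sqrt n\log n)$.*

**Proof:** Fix $\varepsilon\in J$. By (3), it suffices to show $\phi'(\varepsilon)=O(\sqrt n/\log n)$. Let $\sigma^2=n\varepsilon(1-\varepsilon)$ and
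$$\kappa=\mathbb E(V-\varepsilon n)_+=\mathbb E(V-\varepsilon n)_-.$$
For large $n$ we have $\mathbb E(V-\varepsilon n)^4\le4\sigma^4$, so Hölder's inequality gives $\sigma/4\le\kappa\le\sigma/2$. Define two probability distributions on weights,
$$\nu_\pm(w)=\Pr[V=w]\,(w-\varepsilon n)_\pm/\kappa ,$$
and write $\nu_\pm f$ for the corresponding means of $f$. Differentiating the binomial probabilities gives
$$\phi'(\varepsilon)=\frac{\mathbb E[f(V)(V-\varepsilon n)]}{\varepsilon(1-\varepsilon)}=\frac{\kappa\,(\nu_+f-\nu_-f)}{\varepsilon(1-\varepsilon)}.\tag{4}$$
We will show that $\nu_+f-\nu_-f\le3/\ell$, where
$$\ell=\Big\lfloor\frac{\log n}{8\log(1/\alpha)}\Big\rfloor .$$
Note that $\ell\ge2$ for large $n$, and $4^\ell\le\alpha^{-\ell}\le n^{1/8}$.

*Step 1: tilt the noise.* Let $P$ be the law of a uniform $u$ and $\ell$ noise vectors at rate $\varepsilon$. Let $Q$ have density $\prod_{t\le\ell}(|x_t|-\varepsilon n)_+/\kappa$ with respect to $P$. Under $Q$, the state $u$ is still uniform and independent of the noise, and each weight $w_t=|x_t|$ has law $\nu_+$. The density has second moment at most $(\sigma^2/\kappa^2)^\ell\le16^\ell$. By Cauchy–Schwarz, every event $E$ satisfies
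$$Q(E)\le n^{1/8}\sqrt{P(E)}.\tag{5}$$
In particular, Lemma 3 gives
$$\mathbb E_QY\le2+3\ell\,n^{1/8}\sqrt{\ell/T}=2+o(1).\tag{6}$$

*Step 2: choose target weights.* Apply (4) to the function $(-1)^w$ in place of $f$. Its binomial mean is $(1-2\varepsilon)^n$, whose derivative is exponentially small. So $\nu_+$ and $\nu_-$ give the even integers the same mass, up to $e^{-\Omega(n)}$. They can therefore be coupled to have equal parity except with probability $e^{-\Omega(n)}$.

Using this coupling independently for each $t$, draw $w'_t\sim\nu_-$ given $w_t$. Put $k_t=(w_t-w'_t)/2$, which is positive. By Cauchy–Schwarz and Hoeffding's inequality, each of $\nu_\pm$ puts mass $e^{-\Omega(n^{1/3})}$ at distance more than $n^{2/3}$ from $\varepsilon n$. Hence, except with probability $o(1/n)$, every $k_t$ is an integer and is at most $n^{2/3}$.

*Step 3: reach all the targets with one state.* Call a coordinate *full* if it is wrong in all $\ell$ frames. Say it has *type $t$* if it is wrong in frame $t$ and no other. Under $P$, each of these $\ell+1$ patterns has probability at least $\alpha^\ell\ge n^{-1/8}$. By the Chernoff bound and (5), except with $Q$-probability $o(1/n)$, each pattern occurs at least $n^{7/8}/2\ge\ell n^{2/3}$ times.

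If none of the exceptions above occurs, choose uniformly at random $\sum_tk_t$ full coordinates and, for each $t$, $k_t$ coordinates of type $t$. Let $z$ be the indicator of all the chosen coordinates. If an exception occurs, let $z=0$.

Flipping a full coordinate lowers every weight by one. Flipping a coordinate of type $t$ lowers weight $t$ by one and raises all the others by one. Doing both lowers weight $t$ by two and leaves the others unchanged. So, with probability at least $1-1/n$,
$$|x_t\oplus z|=w_t-2k_t=w'_t\qquad\text{for all }t\le\ell .$$

*Step 4: compute the gain.* The construction is symmetric in the coordinates and does not use $u$. Thus $s=u\oplus z$ is uniform and independent of $(x_1,\dots,x_\ell,z)$, and (∗) applies to both $u$ and $s$:
$$\mathbb E_Qc(u,o_t)=\nu_+f,\qquad \mathbb E_Qc(s,o_t)=\mathbb E_Qf(|x_t\oplus z|)\le\nu_-f+3/n .$$
Summing over $t$ and using (6) gives $\ell(\nu_+f-\nu_-f)\le2+o(1)\le3$. By (4), $\phi'(\varepsilon)=O(\sqrt n/\ell)$. □

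If $\eta\ge n^{-1/2}$, then $m\log(en/m)=O(\eta n\log(1/\eta))$ and Lemma 5 applies. Otherwise $m\log(en/m)=O(\sqrt n\log n)$ and Lemma 6 applies. The remaining bound $L=\Omega(\log T)$ holds for every decoder, as Theorem 4(a) shows. This completes the proof of Theorem 1.

## 5 Constraint-Based Costs

Fern's atemporal cost is the total weight of the violated Horn constraints. A constraint has the form *body* → *head*. The body is a conjunction of state variables and observation tests, the head is a state variable or **false**, and the weight is non-negative. The constraints are meant to be "nearly sound". A natural reading in our process is that they hold whenever $s=o$, so that only noise can violate them. Small constraints of this kind cannot improve on the order achieved by the likelihood.

**Theorem 2.** *Suppose $c=\sum_jc_j$, where each $c_j(s,o)$ is non-negative and depends on at most $q\ge1$ state variables, with any dependence on $o$. Suppose also that for every $o$ some $s$ has $c(s,o)=0$. If $\langle c,K\rangle$ tracks one-bit sequences at persistence $L$, then $L=\Omega(n/q)$.*

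**Proof:** We may again assume $L\le\alpha T/3500$. Normalize as in Section 4. No shift is needed, so after rescaling the normalized cost is $\min(\sum_jc_j,3)$. Let
$$\Delta_i(u,o)=\big(c(u,o)-c(u\oplus\mathbf e_i,o)\big)_+ .$$
Flipping variable $i$ can save at most the current value of the terms that depend on it. So when $c(u,o)<2$,
$$\sum_i\Delta_i(u,o)\le q\sum_jc_j(u,o)\le2q .$$
The gain on a single frame is $c(u,o)$, so Lemma 3 gives $\Pr[c(u,o)\ge2]\le1/T$. The average of $\mathbb E_u\Delta_i(u,o)$ over $i$ is therefore at most $2q/n+3/T\le5q/n$.

In the notation of Lemma 4,
$$A\le\mathbb E_uD_+\le\alpha^{-1}\mathbb E_vD_+=\alpha^{-1}\mathbb E_v\Delta_i(v,o),$$
and likewise $B\le\alpha^{-1}\mathbb E_u\Delta_i(u,o)$. Averaging over $u$ and $i$ gives $\alpha/(100L)\le10q/(\alpha n)$. □

The theorem covers constraints that mention at most $q$ state variables and hold on noise-free frames. With $q=1$ it also covers every cost that is additive over the state variables, after subtracting from each term its minimum. In particular it covers $d_H$, which is itself a sum of one-variable Horn constraints that hold when $s=o$. For constant $q$ and $\log T=O(n)$, the bound is therefore tight by Section 3.

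**Unsound Constraints.** Once soundness is dropped, two state variables per constraint are enough.

**Theorem 3.** *Suppose $\varepsilon$ is known. There is an STM built from non-negatively weighted Horn constraints, each mentioning at most two state variables, that tracks at persistence $O(\sqrt n\log T)$. At that persistence, with probability $1-O(1/T)$, a minimum-cost sequence is found in time polynomial in $n$ and $T$.*

**Proof:** Put $w^*=\varepsilon n-\sqrt n$ and
$$c(s,o)=\frac{(d_H(s,o)-w^*)^2}{2\sqrt n}.$$

*Representation.* With $a_i=s_i\oplus o_i$, the numerator equals
$$\sum_{i\ne j}a_ia_j+(2w^*-1)\sum_i(1-a_i)$$
plus a constant, and $2w^*-1>0$. Given $o_i$, the term $1-a_i$ is $s_i$ or $1-s_i$. Given $o_i$ and $o_j$, the term $a_ia_j$ is $s_is_j$, $s_i(1-s_j)$, $s_j(1-s_i)$, or
$$(1-s_i)(1-s_j)=s_is_j+(1-s_i)+(1-s_j)-1.$$
The functions $s_i$, $1-s_i$, $s_is_j$ and $s_i(1-s_j)$ indicate violation of
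$$s_i\to\mathbf{false},\qquad \mathbf{true}\to s_i,\qquad s_i\wedge s_j\to\mathbf{false},\qquad s_i\to s_j,$$
respectively. Adding tests on $o_i$ and $o_j$ to the bodies represents $c$ up to a function of $o$, which does not affect the minimizers.

*Margin.* Let $y_t=(|x_t|-w^*)/\sqrt n$, and define $I$, $\delta_t$ and $r_t$ as in Lemma 2, using the present cost. Expanding the square, and separately using $c\ge0$, gives
$$r_t\ge y_t\delta_t=\sum_{i\in I}y_t(1-2x_{t,i}),\qquad r_t\ge-\tfrac12\sqrt n\,y_t^2 .$$
By Hoeffding's inequality, $y_t$ is sub-Gaussian with an absolute constant, and hence so is $y_t(1-2x_{t,i})$. The latter has mean $1-2\varepsilon-2\varepsilon(1-\varepsilon)/\sqrt n\ge\alpha$. By (1), there is $h=O(\log T)$ such that, for every $i$ and every window with $|W|\ge h$,
$$\sum_{t\in W}y_t(1-2x_{t,i})\ge\alpha|W|/4 .$$
On those windows $\sum_Wr_t\ge\alpha|W|/4$ for every nonempty $I$.

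For shorter windows we use the second bound on $r_t$. Since $\mathbb Ee^{y_t^2/4}=O(1)$, Markov's inequality and a union bound give $\sum_Wy_t^2=O(\log T)$ on all of them. So with probability $1-O(1/T)$ the observations have margin $(\mu,G)$, with $\mu=\alpha/4$ and $G=O(\sqrt n\log T)$. Lemma 1 now applies.

*Inference.* Run Fern's dynamic program over segmentations, but label each candidate segment by its coordinatewise majority instead of solving SSM. This takes polynomial time.

By Lemma 1, each run $W$ of a minimizer, with state $u$ say, consists of a window $W'$ generated by $u$ and at most $2G/\mu$ other frames. Moreover $|W'|\ge L-2G/\mu$. By (1),
$$\sum_{t\in W'}(1-2x_{t,i})\ge\alpha|W'|-O(\log T)\qquad\text{for all }i.$$
This exceeds $2G/\mu$ when $L$ is a large enough multiple of $G/\mu$, so the majority on $W$ is $u$. The minimizer is thus among the labelings considered, and the program returns a labeling that costs no more. □

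By Theorem 1 this persistence is optimal, over all costs, when $T\le n^{O(1)}$. With one object per variable, the constraints are ground instances of a fixed list of two-object relational constraints, whose weights depend on $n$ and $\varepsilon$. The unsoundness is visible in the terms $1-a_i$, which penalize a state for *agreeing* with a detector.

## 6 Non-Simple Models

The barrier in Theorem 1 belongs to the model class and not to the data. To show this we consider arbitrary, possibly randomized, decoders. Such a decoder tracks at persistence $L$ if it outputs $\mathrm{COMPRESS}(S)$ with probability at least $2/3$ under the conditions of Section 2. We also consider Fern's *counting-transition model*, in which a transition from $s$ to $s'$ costs $K\,d_H(s,s')$.

**Theorem 4.** *In the setting of Section 2:*

*(a) Every decoder that tracks one-bit sequences needs persistence $\Omega(\log T)$.*

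*(b) Some decoder tracks all sequences at persistence $O(\log T)$.*

*(c) The counting-transition model with $c=d_H$ and a suitable $K$ tracks one-bit sequences at persistence $O(\log T)$.*

**Proof:** (a) We may assume $L\le\sqrt T$. Let $R=\lfloor T/L\rfloor-2$ and $v=u\oplus\mathbf e_1$. Compare $T$ copies of $u$ with the $R$ sequences that instead use $v$ on frames $jL+1,\dots,(j+1)L$, for $1\le j\le R$. Under the constant sequence, their likelihood ratios are independent, with mean $1$ and second moment at most $\alpha^{-L}$. Their uniform mixture is therefore within total variation distance $\frac12\sqrt{\alpha^{-L}/R}$ of the constant case. Tracking requires distance at least $1/3$. So $\alpha^{-L}\ge4R/9$, and $L=\Omega(\log T)$.

(b) Cut the frames into blocks of length $h$, dropping any remainder, and take the coordinatewise majority in each block. For a suitable $h=O(\log T)$, with probability $1-O(1/T)$ every block inside a run yields that run's state. If $L\ge3h$, each run contains two consecutive blocks, and each block that straddles a transition lies between two that do not. Keep the blocks whose majority equals that of a neighbor, and compress.

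(c) The cost separates into $n$ one-variable STMs. By (1), applied to $1-2x_{t,i}$, they all have margin $(\alpha,G)$ with $G=O(\log T)$. For $K=3G$ and $L>7G/\alpha$, Lemma 1 recovers the changes of each variable to within $G/\alpha$ frames. In a one-bit sequence, distinct changes are at least $L$ frames apart, so the recovered changes are distinct and in the correct order. □

In part (c), inference is easy because the cost separates. This is consistent with Fern's hardness theorem, which concerns general atemporal costs.

## 7 Related Work

The STM, the counting-transition model, the compressed-sequence objective and the segmentation algorithm are from Fern [2005]. That paper compares the two transition models computationally and experimentally. It does not bound the persistence that either one needs.

In statistics, an STM is an $\ell_0$-penalized or Potts estimator [Boysen *et al.*, 2009]. Wang *et al.* [2020] show that, for scalar data, penalized least squares works under nearly minimax-optimal conditions on the spacing of changes. Lemma 1 is an exchange argument of the kind used in that literature. Theorems 1 and 4 show that with many binary variables the analogous optimality fails for every loss.

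The closest work concerns high-dimensional Gaussian changepoints. Enikeeva and Harchaoui [2019] and Pilliat *et al.* [2023] determine detection thresholds, which are of order $\sqrt n$, up to logarithmic factors, for changes spread over many of the $n$ coordinates. Tickle *et al.* [2021] analyze a likelihood-ratio test whose penalty has a constant branch for dense changes and a linear branch for sparse ones. Their analysis already indicates that a constant penalty is ill suited to sparse changes. These results either bound all procedures information-theoretically or analyze a particular statistic. Our $\sqrt n\log n$ bound is neither kind: every change here is detectable from $O(\log T)$ frames, and the bound applies to all losses used with a constant penalty. We know of no earlier bound of this type, or of the matching clipped-cost guarantee.

Several ingredients have precedents. Decoding with a prescribed additive cost is the subject of mismatched decoding [Csiszár and Narayan, 1995]. Li *et al.* [2022] optimize bounded scoring rules and show that scoring coordinates separately can lose a polynomial factor, a phenomenon related to Theorem 2. Clipping a likelihood ratio goes back to Huber [1965], and the recursion in Lemma 4 is that of Page [1954]. The factor $\sqrt n$ reflects the familiar bound on the sum of the degree-one Fourier coefficients of a bounded function [O'Donnell, 2014]. The additional factor $\log n$ comes from the simultaneous construction in Lemma 6.

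## References

[Boysen *et al.*, 2009] L. Boysen, A. Kempe, V. Liebscher, A. Munk, and O. Wittich. Consistencies and rates of convergence of jump-penalized least squares estimators. *Annals of Statistics*, 37, 2009.

[Csiszár and Narayan, 1995] I. Csiszár and P. Narayan. Channel capacity for a given decoding metric. *IEEE Transactions on Information Theory*, 41, 1995.

[Enikeeva and Harchaoui, 2019] F. Enikeeva and Z. Harchaoui. High-dimensional change-point detection under sparse alternatives. *Annals of Statistics*, 47, 2019.

[Fern, 2005] A. Fern. A simple-transition model for relational sequences. In *IJCAI*, 2005.

[Huber, 1965] P. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36, 1965.

[Li *et al.*, 2022] Y. Li, J. Hartline, L. Shan, and Y. Wu. Optimization of scoring rules. In *ACM Conference on Economics and Computation*, 2022.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

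[Page, 1954] E. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

[Pilliat *et al.*, 2023] E. Pilliat, A. Carpentier, and N. Verzelen. Optimal multiple change-point detection for high-dimensional data. *Electronic Journal of Statistics*, 17, 2023. arXiv:2011.07818.

[Tickle *et al.*, 2021] S. Tickle, I. Eckley, and P. Fearnhead. A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. *Journal of the Royal Statistical Society, Series A*, 184, 2021. arXiv:2011.03599.

[Wang *et al.*, 2020] D. Wang, Y. Yu, and A. Rinaldo. Univariate mean change point detection: Penalization, CUSUM and optimality. *Electronic Journal of Statistics*, 14, 2020. arXiv:1810.09498.
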